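# Robust Chattering in Optimal Persistent Monitoring with Simultaneous Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent monitoring on a line is usually solved by describing each trajectory with finitely many parameters. This reduction is known to be exact when the sensing regions of the targets are separated. We show that the required separation is sharp. For two agents, three nearly identical targets, and an arbitrarily small overlap, there is an open set of problem data on which every optimal control reverses both agents infinitely often. The result covers slow mobile targets and all long mission times, and it identifies the uncertainty level at which chattering sets in. If the uncertainty of the middle target evolves slowly, we further show that chattering occurs from almost every initial state in a prescribed compact range above that level.

## I. Introduction

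Persistent monitoring asks a team of agents to keep the uncertainty of several targets small, where uncertainty accumulates over time and is removed by nearby agents. On a line, the standard approach replaces the control problem by a search over finitely many switching points and dwell times. The exactness of this approach depends on the existence of an optimal control with finitely many arcs.

Hall, Andersson, and Cassandras [1] proved such a result for mobile targets. Suppose that the targets are no faster than the $N$ agents, and that any two targets stay at least $2\max_j r_j+\Delta$ apart, where $r_j$ are the sensing ranges and $\Delta>0$. Then some optimal control on $[0,T]$ is described by $5N\lceil T/\Delta\rceil$ parameters. They regard the separation assumption as technical, and they propose to handle simultaneous sensing by tracking convex combinations of targets. In this paper we ask whether finitely many parameters still suffice when the sensing regions overlap slightly, at least for generic data.

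For static targets, Cassandras, Lin, and Ding [2] and Zhou, Yu, Andersson, and Cassandras [3] arrive at finite parameterizations through a Hamiltonian analysis of the values of the optimal control. Pinto, Andersson, Hendrickx, and Cassandras [4] bound the number of switches for isolated targets in a Kalman filtering model. Infinitely many switches in finite time, known as chattering, were found by Fuller [5] in another control problem. Chattering extremals can be structurally stable [6], [7], and junctions can accumulate at state constraints of order three [8]. The constraints in our problem have order two, and the chattering comes from the coupling of the agents. Since the problem is nonconvex and nonsmooth, we work directly with global minimizers. We borrow two classical ideas: dissipation inequalities [9], and the use of homogeneity to obtain arrival in finite time, as in Fuller's problem [7].

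Our contribution is a negative answer to the above question. For every target spacing between one and two sensing ranges, we exhibit an open set of instances on which all optimal controls chatter. A second family shows that this also happens far from equilibrium. The mechanism is simple. While one agent approaches a shared target at full speed, it pays for the other to make a small excursion. Every excursion ends with such an approach, so neither agent can be the last to stop.

Sec. II states the problem and the two families of instances. Sec. III proves that optimal trajectories come to rest in finite time, and Sec. IV shows that they need infinitely many switches to do so. Sec. V gives the consequences for parametric methods, and Sec. VI concludes.

## II. Problem Formulation

We use the model of [1]. Agent $j$ has position $s_j(t)\in\mathbb R$, sensing range $r_j$, and measurable velocity $u_j(t)\in[-1,1]$. Target $i$ follows a given Lipschitz path $\vartheta_i$ and has rates $0<A_i<B_i$. Its uncertainty $R_i\ge0$ changes at the rate

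$$f_i=A_i-B_i\Big(1-\prod_j\min\{1,|\vartheta_i-s_j|/r_j\}\Big),\tag{1}$$

except that it stays at zero while $f_i<0$. Equivalently, for $t\le t'$,

$$R_i(t')=\max\Big\{R_i(t)+\int_t^{t'}f_i,\ \max_{t\le t''\le t'}\int_{t''}^{t'}f_i\Big\}.\tag{2}$$

The goal is to minimize $J=F(0)/T$, where

$$F(t)=\int_t^T\sum_iR_i .\tag{3}$$

By (2), we have $\dot R_i\ge f_i$, and $R_i$ is monotone in $f_i$ and in its initial value. Raising $f_i$ raises $R_i$ by at most the integral of the increase. Moreover, $J$ is continuous under uniform convergence of the agent paths, so an optimal control exists by the Arzelà–Ascoli theorem.

A control *chatters at* $t_*$ if, for every agent $j$, both $\{u_j=1\}$ and $\{u_j=-1\}$ have positive measure in every left neighborhood of $t_*$.

**Coordinates.** We consider two agents and three targets with $\vartheta_1<\vartheta_3<\vartheta_2$. Throughout, $j\in\{1,2\}$ and $k=3-j$. The *post* of agent $j$ is the point on the inner side of target $j$ at which it just offsets the growth of $R_j$:

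$$\pi_1=\vartheta_1+r_1(1-A_1/B_1),\qquad \pi_2=\vartheta_2-r_2(1-A_2/B_2).$$

We measure displacements and velocities towards the middle target:

$$y_1=s_1-\pi_1,\quad y_2=\pi_2-s_2,\quad v_1=u_1,\quad v_2=-u_2 .$$

We also set

$$\xi_j=|\vartheta_3-\pi_j|,\quad x_j=\xi_j-y_j,\quad b_j=\frac{B_j}{r_j},\quad z_j=\frac{R_j}{b_j},\quad \beta=\frac{B_3}{r_1r_2},$$

$$a=\big(z_1+z_2+y_1^2+y_2^2\big)^{1/2}.$$

Write $f_3=\beta(q-\sigma)$, where $-\beta\sigma(t)$ is the value of $f_3$ when both agents are at their posts.

The system is *at rest* if $a=0$, and agent $j$ *advances* if $v_j=1$. An initial state is *exceptional* if, for some $t\ge0$, letting both agents advance on $[0,t]$ puts the system at rest at time $t$. In that case $y_1(0)$ determines $y_2(0)$, so the exceptional states form a null set.

**Instances.** For $d\in[1,2)$ put $h=1-d/2$. The reference instance $\mathcal I(d,\beta)$ has static targets $(\vartheta_1,\vartheta_3,\vartheta_2)=(-d,0,d)$ and

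$$r_1=r_2=1,\qquad B_1=B_2=1,\qquad B_3=\beta,\qquad A_i=hB_i .$$

Its posts are $\mp d/2$. We work under either of the following assumptions, in which $\eta>0$ is small.

**Assumption 1** (nearly identical targets). Fix $d\in[1,2)$ and $\omega\in(0,1+h/25]$ with $\omega\neq1$.

- The mission time satisfies $T\ge1$.
- The numbers $A_i,B_i,r_j$ are within $\eta$ of those of $\mathcal I(d,1)$.
- At all times $|\dot\vartheta_i|\le\eta$, and both gaps between neighboring targets are within $\eta$ of $d$.
- The quantities $|y_j(0)|$, $R_1(0)$, $R_2(0)$, and $|R_3(0)-\omega h^2(1-h)|$ are at most $\eta$.

**Assumption 2** (slowly evolving middle target). Fix $K\ge8$. The instance is $\mathcal I(1,\beta)$ with $0<\beta\le\eta$ and $T\ge\beta^{-2}$. The initial state satisfies $-1\le s_1(0)\le s_2(0)\le1$, $R_i(0)\le K$, and $R_3(0)\ge\frac14+\frac1K$.

Unless stated otherwise, positive constants $c,C$ depend only on $(d,\omega)$ or on $K$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over the instances. Under both assumptions,

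$$b_j=1+o(1),\quad \xi_j=1-h+o(1),\quad \sigma=h(1-h)+o(1),\quad |f_3|\le\beta\le2 .$$

The *cell* is the region $|y_1|,|y_2|\le h-C\eta$ under Assumption 1, and $|y_1|,|y_2|\le\frac12$ under Assumption 2. In the cell, agent $j$ lies between targets $j$ and $3$, is within range of both, and does not sense target $k$. Hence, in the cell,

$$f_j=b_jy_j,\qquad q=x_1x_2-\xi_1\xi_2=-\xi_2y_1-\xi_1y_2+y_1y_2 .\tag{4}$$

**Remark 1.** Under Assumption 2 it suffices to study optimal trajectories with $-1\le s_1\le s_2\le1$, and we do so. Indeed, projecting the positions onto $[-1,1]$ and sorting them preserves admissibility and does not increase the cost. Near a time at which the new positions are $\mp\frac12$, the old and new trajectories agree up to labels. Chattering at such a time therefore carries over.

## III. Arrival at Rest

We first bound the optimal cost from above and below, with bounds that agree up to order $a^3$. Their comparison forces every optimal trajectory to rest in finite time.

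If the system is at rest at time $t$ with $R_3(t)=R$, then staying at rest costs

$$G(t,R)=\int_t^T\Big(R-\beta\int_t^{t'}\sigma\Big)^+dt' .$$

For a base time $t$, define $\tau$ and $\gamma$ by

$$\beta\int_t^\tau\sigma=R_3(t),\qquad \gamma(t')=\beta(\tau-t').$$

We only use base times with $\tau\le T$. Note that $\gamma(t)$ is comparable to $R_3(t)$. The derivative $\partial_RG$ is $(C/\beta)$-Lipschitz in $R$ and equals $\tau-t$ at $R_3(t)$. Thus

$$G(t,R_3(t)+\beta Q)\le G(t,R_3(t))+\gamma(t)Q+CQ^2 .\tag{5}$$

Agent $j$ *wastes* effort when $z_j=0$ and $y_j<0$. In the cell and in the absence of waste, $\dot z_j=y_j$. If $y_j(t)<0$, let $\bar y$ be the path obtained by advancing from time $t$ until the post is reached, at time $\bar t$. The agent is *unsafe* at $t$ if

$$y_j(t)<0\quad\text{and}\quad z_j(t)+\int_t^{\bar t}\bar y<0,$$

and *safe* otherwise. Being unsafe is an open condition in $t$, and a wasting agent is unsafe.

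Given $c_0>0$, we call $t$ a *near-rest time* if $c_0\le R_3(t)\le1/c_0$, $\tau\le T$, and $a(t)\le a_0$. Here $a_0>0$ is sufficiently small in terms of $c_0$. The constants in the next two lemmas may depend on $c_0$.

**Lemma 1.** *If both agents are safe at a near-rest time $t$, then an optimal trajectory satisfies*

$$F(t)\le G(t,R_3(t))+\gamma(t)\sum_j\xi_k(t)z_j(t)+Ca(t)^3 .\tag{6}$$

*Without safety, $F(t)\le G(t,R_3(t))+Ca(t)$.*

*Proof.* Write $a=a(t)$. We construct a competing continuation. Agent $j$ moves to its post at full speed. If $z$ is the value of $z_j$ on arrival, it then uses $\dot y_j=-\frac12$ and $\dot y_j=\frac12$ for a time $\sqrt{2z}$ each, and afterwards follows its post. The system is at rest from some time $t_1\le t+Ca$ on. Until then $|y_j|\le Ca$, $z_j\le Ca^2$, and $R_3>0$.

Put $Q(t')=\int_t^{t'}q$, which is $O(a^2)$. Applying (5) at $t_1$ shows that the cost is at most

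$$G(t,R_3(t))+\gamma(t_1)Q(t_1)+Ca^3 .$$

This proves the second claim. If both agents are safe, there is no waste, so $\int_t^{t_1}y_j=-z_j(t)$. Then (4) gives $Q(t_1)=\sum_j\xi_k(t)z_j(t)+O(a^3)$. Since $\gamma(t_1)=\gamma(t)+O(a)$, we obtain (6). ∎

The next lemma confines unsafe states to an initial arc.

**Lemma 2.** *Let $[t_0,t]$ consist of near-rest times of an optimal trajectory. If agent $j$ is unsafe at $t$, then it advances throughout $[t_0,t]$. In particular, $t-t_0\le2a(t_0)$.*

*Proof.* We first show that an agent that is unsafe at a near-rest time $t$ advances on $[t,\bar t]$. Replace its path by $\bar y$ on this interval. Then let it follow its post until the original path returns there, or until $T$. Put $\delta=\int_t^{\bar t}(\bar y-y_j)\ge0$.

On $[t,\bar t]$, which has length at most $2a_0$, the value of $R_j$ rises by at most $b_j\delta$. The new $R_j$ vanishes from $\bar t$ until the paths rejoin, so it never exceeds the old one after $\bar t$. The agent has moved closer to targets $k$ and $3$, so neither of their uncertainties increases. By (4), $R_3$ is lower by at least $c\beta\delta$ from $\bar t$ until $t+R_3(t)/\beta\le T$, since it cannot vanish before then. The total change of $F(t)$ is therefore at most $(Ca_0-c)\delta$. Optimality forces $\delta=0$.

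Now let $t_1\ge t_0$ be minimal such that the agent advances on $[t_1,t]$. Since $\dot z_j\ge y_j$, it is unsafe at $t_1$. If $t_1>t_0$, it is also unsafe slightly earlier. By the first step it advances from that earlier time until it reaches its post, which happens after $t$. This contradicts minimality. The last claim follows from $\dot y_j\ge\frac12$ and $y_j(t)<0$. ∎

The lower bound must also cover trajectories that leave the cell. We use the multipliers

$$\kappa_j=\xi_k-\tfrac12g_k+\tfrac1{10}g_j,\qquad g_j=\min\{y_j,\tfrac12\}.$$

**Lemma 3.** *Let $t$ be a base time. Under Assumption 1, suppose that $a(t)=o(1)$ and $\tau-t\le\omega h+o(1)$. Under Assumption 2, suppose that $R_3(t)\le\frac38$. Then $0\le\kappa_j\le1$ on $[t,\tau]$, and*

$$F(t)\ge G(t,R_3(t))+\gamma(t)\sum_j\kappa_j(t)z_j(t)+c\int_t^\tau\gamma a^2 .\tag{7}$$

*Proof.* Under Assumption 1, for $t'\in[t,\tau]$,

$$|\kappa_j(t')-(1-h)|\le0.6(t'-t)+o(1),\qquad |\dot\kappa_j|\le0.6+o(1).$$

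Since $\omega\le1.02$, we obtain $0\le\kappa_j\le1$ and

$$b_j+\tfrac{d}{dt'}(\gamma\kappa_j)=b_j-\beta\kappa_j+\gamma\dot\kappa_j\ge h-0.6(\tau-t)-o(1)\ge h/3 .$$

Under Assumption 2 we have $\kappa_j\in[0.2,0.8]$, $|\dot\kappa_j|\le0.6$, and $\gamma\le4R_3(t)\le\frac32$. The same expression is then at least $0.1-\beta$.

Put $E=q+\sum_j\kappa_jf_j/b_j$. We discard the cost after $\tau$, use $\dot R_i\ge f_i$, and integrate by parts:

$$\begin{aligned}F(t)-G(t,R_3(t))&\ge\int_t^\tau\Big(\sum_jb_jz_j+\gamma q\Big)\\&\ge\int_t^\tau\Big(\sum_j(b_jz_j-\gamma\kappa_j\dot z_j)+\gamma E\Big)\\&\ge\gamma(t)\sum_j\kappa_j(t)z_j(t)+\int_t^\tau\big(c(z_1+z_2)+\gamma E\big).\end{aligned}$$

Write $|g|^2=g_1^2+g_2^2$. Since $|g_j|\ge|y_j|/3$ and $\gamma\le\frac32$, it remains to prove

$$\int_t^\tau\gamma E\ge\frac1{50}\int_t^\tau\gamma|g|^2 .\tag{8}$$

In the cell, (4) gives the identity $E=|g|^2/10$.

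Under Assumption 1, suppose that the trajectory first leaves the cell at $t_e<\tau$. Then $|y_j(t_e)|=h-o(1)$ for some $j$, so $t_e-t\ge h-o(1)$ and $\tau-t_e\le h^2/25+o(1)$. The crude bound $E\ge|g|^2/10-4$ holds throughout $[t,\tau]$. The loss after $t_e$ is therefore at most

$$4\int_{t_e}^\tau\gamma\le\frac{2h^4}{625}+o(1).$$

On the other hand, the speed bound gives

$$\frac1{20}\int_t^{t_e}\gamma|g|^2\ge\frac1{20}\int_0^h\ell(h-\ell)^2\,d\ell-o(1)=\frac{h^4}{240}-o(1).$$

This exceeds the loss, and (8) follows.

Under Assumption 2, a state outside the cell has both agents on one side of the middle target. By symmetry let $s_j=-e_j$ with $0<e_2\le e_1\le1$. Then

$$g_2=f_2=\tfrac12,\quad f_1=g_1-(1-e_1)e_2,\quad q=e_1e_2-\tfrac14,\quad \kappa_1\le0.3 .$$

Consequently,

$$E-\tfrac1{10}|g|^2=e_2\big(e_1-\kappa_1(1-e_1)\big)\ge e_2(1.3e_2-0.3)\ge-\tfrac1{50}.$$

Since $|g|^2\ge\frac14$, we get $E\ge|g|^2/50$, which proves (8). ∎

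We now combine the two bounds.

**Lemma 4.** *For every optimal trajectory there are times $0\le t_*<\tau<T$ such that $a=0$ on $[t_*,\tau]$ and all uncertainties vanish on $[\tau,T]$. We take $\tau$ to be the time at which $R_3$ reaches zero on this arc, and $t_*$ minimal.*

*Under Assumption 1, we have $t_*=o(1)$ and $\tau=\omega h+o(1)$, and $[0,t_*]$ consists of near-rest times with $a=o(1)$. Under Assumption 2, we have $\beta(\tau-t_*)=4R_3(t_*)>1$.*

*Proof.* We first find an interval $I$ of fixed length on which $a=o(1)$.

Under Assumption 1, the base time $0$ has $\tau=\omega h+o(1)$. Lemma 3 and the second claim of Lemma 1 give $\int_0^\tau\gamma a^2=o(1)$. Since $a^2$ is uniformly Lipschitz, $a=o(1)$ on $I=[0,\omega h/2]$. By (4), every base time in $I$ then has $\tau=\omega h+o(1)$.

Under Assumption 2, consider any state with bounded uncertainties. Each agent can move to its own target, wait until that uncertainty vanishes, and return to its post. This takes bounded time and changes $R_3$ by $O(\beta)$. At such a state,

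$$F(t)\le2R_3(t)^2/\beta+C,\tag{9}$$

and the first term equals $G(t,R_3(t))$ if $\tau\le T$.

In particular $F(0)\le C/\beta$, so $R_3$ reaches $\frac14+\frac1{2K}$ by time $C/\beta$. Let $I_0$ be the interval of length $1/(2K\beta)$ that ends at the first such time. Since $|f_3|\le\beta$, it lies in $[0,C/\beta]$, and $\frac14<R_3\le\frac38$ on it. Every base time in $I_0$ has $\tau\le C/\beta<T$ and $\gamma\ge1$ on $I_0$.

The bound on $F(0)$ gives a time in the first half of $I_0$ with $R_1+R_2\le C$. Comparing (7) and (9) at that time shows that $\int a^2\le C$ over the second half. Some unit interval $I\subset I_0$ thus has $\int_Ia^2\le C\beta$, and again $a=o(1)$ on $I$.

In both cases $I$ consists of near-rest times for a fixed $c_0$, and Lemma 3 applies at each of them. By Lemma 2, both agents are safe on $I$ after an initial segment of length $o(1)$. Let $D(t)=\int_t^{\sup I}a^2$. Since $|\kappa_j-\xi_k|\le a$, comparing (6) and (7) after this segment gives $D\le Ca^3$. Hence

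$$\dot D=-a^2\le-cD^{2/3}.$$

As $D=o(1)$, it vanishes within a time $o(1)$. So $a(t)=0$ at some $t=\inf I+o(1)$. At this time (6) and (7) give $F(t)=G(t,R_3(t))$ and $a=0$ on $[t,\tau]$, and therefore $F(\tau)=0$. The remaining claims follow from $t_*\le t$ and the fact that $R_3$ decreases at rest. ∎

## IV. Optimal Control Characterization

Fix an optimal trajectory and the times $t_*,\tau$ of Lemma 4. From now on $\gamma(t)=\beta(\tau-t)$, and constants may depend on the trajectory. By continuity, a left neighborhood of $t_*$ consists of near-rest times for a suitable $c_0$. We will show that no agent can finish with an advancing arc, and that any agent that stops reversing produces such an arc.

The first variation of the cost is governed by the weights

$$W_j=b_j+\frac d{dt}(\gamma x_k)=b_j-\beta x_k+\gamma\dot x_k .$$

At times $t\le t_*$ spent in the cell,

$$W_j=\begin{cases}h(1-\omega v_k)+o(1)&\text{under Assumption 1},\\ 1-\beta x_k-\gamma v_k,\ \text{ with }\gamma>1,&\text{under Assumption 2}.\end{cases}\tag{10}$$

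Call the instance *supercritical* if Assumption 1 holds with $\omega>1$ or Assumption 2 holds. In that case, almost everywhere,

$$W_j<0\ \text{ where }v_k=1,\qquad W_j>0\ \text{ where }v_k=-1\text{ or }\dot y_k=0 .\tag{11}$$

Suppose that the trajectory stays in the cell with $R_3>0$ on $[t_1,t_*]$. Add $\varepsilon\ddot\phi_j$ to $v_j$, where $\ddot\phi_j$ is bounded and $\phi_j(t_1)=\dot\phi_j(t_1)=0$. If the new trajectory is admissible and stays in the cell, then $q$ changes by

$$\Delta q=-\varepsilon\sum_jx_k\dot\phi_j+\varepsilon^2\dot\phi_1\dot\phi_2 .$$

For small $\varepsilon$, (5) shows that $\int_{t_1}^{t_*}R_3+G(t_*,R_3(t_*))$ increases by at most

$$\int\gamma\,\Delta q+C\Big(\int\Delta q\Big)^2 .\tag{12}$$

Suppose in addition that $\phi_j(t_*)=\dot\phi_j(t_*)=0$ and that each $z_j$ changes by exactly $\varepsilon\phi_j$. Then the new trajectory is at rest at $t_*$. Optimality and integration by parts give

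$$0\le\varepsilon\sum_j\int W_j\phi_j+\varepsilon^2\int\gamma\dot\phi_1\dot\phi_2+C\varepsilon^2\Big(\int|\dot\phi_1|+|\dot\phi_2|\Big)^2 .\tag{13}$$

The key step uses a variation that does not end at rest. Its gain has order $\varepsilon$, whereas the delayed return to rest adds only $O(\varepsilon^{3/2})$.

**Lemma 5.** *In a supercritical instance, if some agent advances throughout a left neighborhood of $t_*>0$, then the initial state is exceptional.*

*Proof.* Put $\mu_j(t)=\int_t^{t_*}(t'-t)W_j(t')\,dt'$. Consider an interval $[t_1,t_*]$ on which $R_3>0$, the trajectory is in the cell, and $y_j$ is strictly below its upper bound in the cell. We claim that on this interval

$$v_j=1\quad\text{almost everywhere on }\{\mu_j<0\}.\tag{14}$$

Vary only agent $j$, with $\ddot\phi=(1-v_j)\mathbf 1_{\{\mu_j<0\}}$ and small $\varepsilon>0$. This is admissible, and $\dot\phi\ge0$. By (2), $z_j$ increases by at most $\varepsilon\phi$, whether or not there is waste. At $t_*$ the new state has $y_j\ge0$, $y_k=0$, and $a^2=O(\varepsilon)$. Both agents are therefore safe, and we continue as in Lemma 1. By (6) and (12), the cost increases by at most

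$$\varepsilon\Big(\int b_j\phi-\int\gamma x_k\dot\phi+(\gamma\xi_k\phi)(t_*)\Big)+O(\varepsilon^{3/2}).$$

Since $x_k(t_*)=\xi_k(t_*)$, the bracket equals $\int W_j\phi=\int\mu_j\ddot\phi$. Optimality makes it nonnegative, which proves (14).

Now suppose that agent $k$ advances just before $t_*$. By (11), $\mu_j<0$ there, so agent $j$ advances as well. Let $t_0$ be minimal such that both advance on $(t_0,t_*)$. Then $\mu_1(t_0)<0$ and $\mu_2(t_0)<0$.

If $t_0>0$, then (14) applies with some $t_1<t_0$. Under Assumption 1 this follows from Lemma 4. Under Assumption 2 we have $y_j(t)=t-t_*$ on $[t_0,t_*]$, and $y_j\ge-\frac12$ at all times by Remark 1. Hence $y_j\in[-\frac12,0]$ and $R_3\ge\frac14-\beta$ on a slightly longer interval.

By continuity of $\mu_1$ and $\mu_2$, both agents then advance slightly before $t_0$, a contradiction. Thus $t_0=0$. ∎

Next we describe the response of one agent to the motion of the other.

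**Lemma 6.** *Let $[t_1,t_*]$ consist of near-rest times, and suppose that agent $j$ does not waste on $(t_1,t_*)$. On this interval the following hold.*

*(a) $W_j=0$ almost everywhere on $\{z_j>0,\ |v_j|<1\}$.*

*(b) If $W_j>0$ almost everywhere, there is $t_2\in[t_1,t_*]$ such that $z_j=y_j=0$ on $[t_2,t_*]$. On $(t_1,t_2)$ we have $z_j>0$, and the path consists of at most three full-speed arcs.*

*Proof.* Let $U=[t',t'']$ be an interval on which $z_j>0$. Consider all $\phi$ on $U$ with $\phi(t')=\dot\phi(t')=0$ and $|v_j+\ddot\phi|\le1$. The points

$$\Big(\int_UW_j\phi,\ \phi(t''),\ \dot\phi(t'')\Big)$$

form a convex set containing the origin. By (13), this set contains no point $(-\delta,0,0)$ with $\delta>0$. Separation gives a nonzero vector $(\nu_0,\nu_1,\nu_2)$ with $\nu_0\in\{0,1\}$ such that $\int_U\mu\ddot\phi\ge0$ for all these $\phi$, where

$$\mu(t)=\nu_0\int_t^{t''}(\ell-t)W_j(\ell)\,d\ell+\nu_1(t''-t)+\nu_2 .$$

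Hence $v_j=-\operatorname{sgn}\mu$ almost everywhere on $\{\mu\ne0\}$. Either $\mu$ is affine and nonzero, or $\ddot\mu=W_j$. Since $\ddot\mu=0$ almost everywhere on $\{\mu=0\}$, part (a) follows.

If $W_j>0$, then $\mu$ has at most two zeros. So any interval on which $z_j>0$ consists of at most three full-speed arcs.

Finally, suppose that $W_j>0$ and $z_j(t)=0$ for some $t\in(t_1,t_*)$. Then $y_j(t)=0$, because $z_j\ge0$ and $\dot z_j=y_j$. Take $\phi_j=-z_j\mathbf 1_{[t,t_*]}$ and $\phi_k=0$. This variation is admissible, since the new velocity is a convex combination of the old velocity and that of the post. By (13), $\int_t^{t_*}W_jz_j\le0$. Hence $z_j=0$ on $[t,t_*]$, which proves (b). ∎

The bilinear term in (13) rules out intermediate speeds.

**Lemma 7.** *In a supercritical instance, let $[t_1,t_*]$ consist of near-rest times at which neither agent wastes. On this interval, $|v_j|=1$ almost everywhere on $\{z_j>0\}$, and $\dot y_j=0$ almost everywhere on $\{z_j=0\}$.*

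*Proof.* The second claim holds because $\dot y_j=\ddot z_j$.

Suppose that $Z=\{z_j>0,\ |v_j|<1\}$ has positive measure. By Lemma 6(a) and (11), almost everywhere on $Z$ we have $|v_k|<1$ and $\dot y_k\ne0$, and hence $z_k>0$. There are therefore arbitrarily short compact intervals $U$ on which $z_1,z_2>0$, and which contain a set $Z'$ of positive measure on which $|v_1|$ and $|v_2|$ are bounded away from one.

Choose a bounded nonzero $\ddot\phi$ supported in $Z'$ with $\int\ddot\phi=\int t\ddot\phi=0$. Then $\phi$ is supported in $U$. Apply (13) with $\phi_1=\phi$ and $\phi_2=-\phi$ for both signs of $\varepsilon$. Adding the two inequalities and using the Cauchy–Schwarz inequality gives

$$0\le\big(-\gamma(t_*)+C|U|\big)\int\dot\phi^2 .$$

This is false for short $U$. ∎

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 or Assumption 2 hold, with $\eta$ sufficiently small in terms of $(d,\omega)$ or $K$, respectively.*

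*(a) If the instance is supercritical and the initial state is not exceptional, then every optimal control chatters at some time $t_*\in(0,T)$.*

*(b) If Assumption 1 holds with $\omega<1$, then there is an optimal control in which each agent uses at most four full-speed arcs and then copies the velocity of its own target.*

*Proof.* (a) We have $t_*>0$, since a state at rest is exceptional. By Lemma 5, no agent advances throughout a left neighborhood of $t_*$. By Lemma 2, both agents are therefore safe near $t_*$, and Lemma 7 applies. In the rest of the argument all statements refer to a sufficiently small left neighborhood of $t_*$.

Suppose that the control does not chatter at $t_*$. Then some $v_k$ omits one of the values $\pm1$, up to a null set. Recall that $z_k(t_*)=\dot z_k(t_*)=0$.

- If $v_k$ omits $1$, then $z_k$ is concave by Lemma 7. Since $z_k\ge0$, it vanishes.
- If $v_k$ omits $-1$, then $z_k$ is convex and thus nonincreasing. It either vanishes or is positive throughout. The latter would give $v_k=1$ throughout, which is excluded.

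In both cases $z_k=y_k=0$, so $W_j>0$ by (11). Lemma 6(b) and the minimality of $t_*$ show that $z_j>0$ and that $v_j$ is constantly $1$ or constantly $-1$. The value $-1$ would make $z_j$ concave and hence zero. So agent $j$ advances up to $t_*$, which contradicts Lemma 5.

(b) By (10), $W_j>0$ on $[0,t_*]$. By Lemma 2, agent $j$ is safe after an initial advancing arc, which may be empty. Lemma 6(b) gives at most three further full-speed arcs, after which the agent follows its post until $\tau$. Following the posts until $T$ keeps all uncertainties at zero and preserves optimality. ∎

## V. Consequences for Parametric Reformulations

**Loss of optimality.** The optimal parameterization of [1] consists of $L$ phases. In each phase an agent first moves at full speed and then copies a fixed convex combination of the target velocities. For fixed $L$, the durations, directions, and weights range over a compact set, so the least cost $J_L$ is attained. Just before any given time, such a control is either constantly $\pm1$ or bounded by $\eta$ in absolute value. Under Theorem 1(a), therefore,

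$$J_L>\min J\qquad\text{for every }L .$$

The practical parameterization of [1] produces controls with one-sided limits, so it contains no optimal control either. Under Theorem 1(b), in contrast, $L=4$ suffices. Near rest, the required number of phases thus jumps from at most four to infinity as $R_3(0)$ passes $h^2(1-h)$.

**Sharpness of the separation.** Under Assumption 1, advancing to the post lowers $z_1$ by at most $y_1(0)^2$. The condition $z_1(0)>y_1(0)^2$ therefore excludes exceptional states. Together with strict inequalities in Assumption 1, it defines a nonempty open set of rates, ranges, initial states, and target paths, the latter in the Lipschitz norm. Since $d$ may be arbitrarily close to $2$, the factor $2$ in the separation assumption of [1] cannot be lowered, even for generic data.

**A static example.** Place three identical targets at $-1,0,1$, with $A_i=\frac12$ and $B_i=1$. Start two agents of range $1$ at $\mp\frac12$. Let the initial uncertainty be $0.127$ at the middle target, zero at the right target, and positive but sufficiently small at the left target. This is Assumption 1 with $d=1$ and $\omega=1.016$, so every optimal control chatters for every $T\ge1$. The finite descriptions used for static targets in [2], [3] thus also need a hypothesis that bounds the number of switches.

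**Role of the mission time.** In all of these instances the uncertainties vanish from time $\tau$ on, and the bounds on $\tau$ do not depend on $T$. The chattering is part of the optimal way to clear the uncertainty of the shared target, and it persists however long the mission lasts.

## VI. Conclusion and Future Work

We showed that an arbitrarily small overlap of sensing regions can force all optimal persistent monitoring controls to chatter, on an open set of instances. We located the onset of this behavior near rest, and we proved that it also occurs for large initial data when the middle uncertainty evolves slowly.

We have not determined the spacing of the switching times or the rate at which $J_L$ approaches the optimal cost. The latter would indicate how many phases are needed in practice, and the total variation regularization of [10] may be useful for it. It also remains to be seen whether the same mechanism appears in the Kalman filtering model of [4], where the sensing contributions of the agents add.

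## References

[1] J. Hall, S. B. Andersson, and C. G. Cassandras, "Optimal persistent monitoring of mobile targets in one dimension," arXiv:2210.01294, 2022.

[2] C. G. Cassandras, X. Lin, and X. C. Ding, "An optimal control approach to the persistent monitoring problem," arXiv:1202.6110, 2012. See also *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[3] N. Zhou, X. Yu, S. B. Andersson, and C. G. Cassandras, "Optimal event-driven multi-agent persistent monitoring of a finite set of targets," arXiv:1603.04128, 2016. See also *IEEE Trans. Autom. Control*, vol. 63, no. 12, 2018.

[4] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Optimal periodic multi-agent persistent monitoring of a finite set of targets with uncertain states," arXiv:1909.13783, 2019.

[5] A. T. Fuller, "Relay control systems optimized for various performance criteria," in *Proc. First IFAC World Congress*, Moscow, 1960.

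[6] I. A. K. Kupka, "The ubiquity of Fuller's phenomenon," in *Nonlinear Controllability and Optimal Control*, H. J. Sussmann, Ed. Marcel Dekker, 1990.

[7] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*. Birkhäuser, 1994.

[8] H. Robbins, "Junction phenomena for optimal control with state-variable inequality constraints of third order," *J. Optim. Theory Appl.*, vol. 31, 1980.

[9] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[10] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, "Regularization of chattering phenomena via bounded variation controls," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.
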